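# Function Determines Form: A Proof by Tangent Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Albertini and Sontag proved that the input/output behavior of a generic continuous-time recurrent net determines its size and weights, up to a relabeling of neurons and, for odd activations, changes of sign. This article gives a short proof. The pairs of states that two equivalent nets reach under a common input form an invariant set. Its tangent space at the origin is the graph of the desired change of coordinates, and one further differentiation shows that this change acts neuron by neuron. No iterated Lie derivatives or realization theorems are needed. The argument covers all three original architectures, under weaker hypotheses on both the activation and the weights.*

**Keywords**—Recurrent neural networks, Identifiability, Invariant sets, Control systems.

## 1. INTRODUCTION

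A recurrent net, in the tradition of Hopfield (1984), consists of $n$ neurons driven by $m$ inputs and read through $p$ outputs. We consider the two architectures

$$\dot x=\alpha x+\vec\sigma(Ax+Bu) \tag{1}$$

and

$$\dot x=\alpha x+\vec\sigma(Ax)+Bu, \tag{2}$$

each with initial state $x(0)=0$ and output $y=Cx$. The map $\vec\sigma$ applies an activation $\sigma:\mathbb R\to\mathbb R$ coordinatewise, and $\alpha$ is a fixed real number. The weights are the entries of $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $C\in\mathbb R^{p\times n}$.

### 1.1. The Uniqueness Problem

When $\sigma$ is linear, the input/output (i/o) behavior cannot distinguish $(A,B,C)$ from $(\bar A,\bar B,\bar C)$ if

$$AT=T\bar A,\qquad B=T\bar B,\qquad CT=\bar C \tag{3}$$

for some invertible $T$. Albertini and Sontag (1993), cited below as [AS], showed that a nonlinear activation generically leaves only the ambiguity (3) with $T$ a signed permutation matrix. Their main results, Theorems 1 and 2, concern (1) with $\alpha\in\{0,-1\}$ and (2) with $\alpha=-1$. We reprove these in full, together with their extensions to additional linear terms and to unknown activations.

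### 1.2. Idea of the Proof

As motivation, suppose that $\sigma$ is exactly linear near zero, and feed the same input to two equivalent nets of type (1). Near the origin, linear theory confines the pair of states to a subspace $x=T\bar x$. Now switch to a large constant input $v$. This sets the gain of neuron $i$ to $\sigma'(b_iv)$, where $b_i$ is the $i$th row of $B$. The pair must still move along the subspace, so $T$ must intertwine the two diagonal matrices of gains. If different neurons have different gain functions, $T$ cannot mix them.

For general $\sigma$, we replace the subspace by the tangent space to the set of pairs. The hypothesis $\sigma''(0)=0$ makes the resulting error negligible.

### 1.3. Earlier Work

The proof in [AS] is the only one we know at this generality. It expands iterated Lie derivatives of every order, with an induction that tracks the factors in the remainder (their Lemmas 5.1 and 5.2). This yields a doubly indexed family of identities (Proposition 5.3). The uniqueness theorem for linear realizations and several cancellations then give their equations (44) and (45) (Propositions 5.5 and 5.7). Proposition 5.1 below replaces this whole chain. Working with an invariant set also removes the approximation by smooth inputs that [AS] uses for type (2).

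Later results on nets with arbitrary initial states (Albertini & Sontag, 1994; Sontag, 1997) treat (1) with $\alpha=0$. They assume a linear independence property for dilates and translates of $\sigma$, of the kind used by Sussmann (1992) for feedforward nets. That property fails for $\sigma(s)=s+s^3$, which [AS] allows. Defourneau and Petreczky (2019) study the related questions of existence and minimality of realizations.

Several ingredients below are borrowed. The linear algebra in Lemma 5.2 is condensed from [AS]. The passage from $B$ to $AB$ in Lemma 5.3 is also theirs, and impulses appear formally in their Section 1.2. Pairing the states reached by a common input is classical in realization theory (Kalman, 1963; Sussmann, 1977), and Vajda and Rabitz (1989) applied the resulting isomorphisms to identifiability. The invariant sets we use are versions of bisimulation relations (van der Schaft, 2004). In Proposition 5.1, the first step adapts the usual geometric argument for linear systems, and the second is a needle variation in the sense of Pontryagin et al. (1962). Our contribution is the combination of these two steps.

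## 2. DEFINITIONS AND MAIN STATEMENTS

We assume that $\sigma$ is continuously differentiable and not linear, and that

$$\boxed{\sigma(0)=0,\qquad a:=\sigma'(0)\neq0,\qquad \sigma''(0)=0.}\tag{$*$}$$

The last condition means only that $\sigma'(s)=a+o(s)$ as $s\to0$. These assumptions are weaker than those of [AS], where $\sigma$ satisfies $(*)$, is infinitely differentiable, and has $\sigma^{(q)}(0)\ne0$ for some $q>2$. Put

$$\Lambda=\{1,-1\}\ \text{ if $\sigma$ is odd},\qquad \Lambda=\{1\}\ \text{ otherwise}.$$

We compare two nets with the same architecture and the same $\alpha,\sigma,m,p$. Bars mark the data of the second net, whose size $\bar n$ may differ from $n$. The nets are *i/o equivalent* if, for each measurable essentially bounded input, their outputs exist on the same interval and agree there.

A square matrix is *monomial* if each row and each column has exactly one nonzero entry. The nets are *sign-permutation equivalent* if $n=\bar n$ and (3) holds for a monomial $T$ whose nonzero entries are $\pm1$. They are *permutation equivalent* if these entries can all be taken to be $1$.

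A triple $(A,B,C)$ is *canonical* if it is

- *controllable*: no proper $A$-invariant subspace contains the range of $B$; and
- *observable*: no nonzero $A$-invariant subspace lies in the kernel of $C$.

Equivalently, $[B,AB,\dots,A^{n-1}B]$ and $[C^\top,A^\top C^\top,\dots,(A^\top)^{n-1}C^\top]$ have rank $n$. Observability also means that $Ce^{tA}\xi=0$ for all $t\ge0$ only if $\xi=0$.

Call $B$ *separated* if its rows $b_i$ are nonzero and $b_i\ne\lambda b_k$ whenever $i\ne k$ and $\lambda\in\Lambda$. A net of type (1) is *regular* if $(A,B,C)$ is canonical and $B$ is separated. A net of type (2) is *regular* if $(A,AB,C)$ is canonical and $AB$ is separated.

**THEOREM 1.** *For odd $\sigma$, two regular nets are i/o equivalent exactly when they are sign-permutation equivalent.*

**THEOREM 2.** *For $\sigma$ not odd, two regular nets are i/o equivalent exactly when they are permutation equivalent.*

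*Remark 2.1.* Regularity is generic in the sense of [AS]: it fails only on a proper algebraic subset of weight space. Indeed, each of the finitely many ways to fail is given by polynomial equations. A regular net of either type is obtained with $A=\operatorname{diag}(1,\dots,n)$, $b_i=(i,\dots,i)$, and all entries of $C$ equal to $1$.

The explicit generic classes in Section 6 of [AS] consist of regular nets. For type (1), they require that $(A,B,C)$ be canonical, that $B$ have no zero entry, and that any two rows of $B$ have, in some column, a ratio outside $\Lambda$. For type (2), the conditions on $B$'s entries are imposed on $AB$ instead, and $A$ is invertible, so that $(A,AB,C)$ is canonical too.

## 3. GENERAL SETTING

It is convenient to work with a pair of general systems

$$\dot x=f(x,u),\quad y=Cx\qquad\text{and}\qquad \dot{\bar x}=\bar f(\bar x,u),\quad \bar y=\bar C\bar x, \tag{4}$$

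where $f$ and $\bar f$ are $C^1$ and vanish at $(0,0)$. We write $f_x,f_u$ for the Jacobians with respect to state and input, and set $F=f_x(0,0)$ and $K=f_u(0,0)$, and likewise with bars.

We use the standard dependence theorem for $C^1$ differential equations (Hartman, 1964, chap. V). A solution on a compact time interval persists under small changes of initial state and parameters. It is jointly $C^1$ in these and in time, and its Jacobian with respect to the initial state solves the variational equation.

**DEFINITION 3.1.** *A link between the systems (4) is a closed set $Z\subseteq\mathbb R^n\times\mathbb R^{\bar n}$ containing the origin such that:*

1. *$Cx=\bar C\bar x$ for all $(x,\bar x)\in Z$;*
2. *a pair of solutions that starts in $Z$, driven by a common constant input, stays in $Z$ in forward time for as long as both exist.*

*Remark 3.2.* Any two i/o equivalent systems have a link. The set of pairs reached from the origin by common piecewise constant inputs has properties 1 and 2. By continuous dependence on the initial state, so does its closure.

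## 4. SYMMETRIES

We first dispose of the easy direction, and then record the one consequence of nonlinearity that we need.

*Proposition 4.1.* If (3) holds for a monomial $T$ with nonzero entries in $\Lambda$, the two nets are i/o equivalent.

*Proof.* Such a $T$ commutes with $\vec\sigma$. Hence, for any input, $\bar x(t)$ solves the second net if and only if $T\bar x(t)$ solves the first. The outputs agree because $CT=\bar C$. ■

**LEMMA 4.2.** *If $b,c$ are nonzero row vectors and $\sigma'(bv)=\sigma'(cv)$ for all $v$, then $c=\lambda b$ with $\lambda\in\Lambda$.*

*Proof.* If $b$ and $c$ were independent, we could prescribe $bv$ and $cv$ separately, and $\sigma'$ would be constant. So $c=\lambda b$ and $\sigma'(\lambda s)=\sigma'(s)$ for all $s$. Exchanging $b$ and $c$ if necessary, assume $|\lambda|\le1$. If $|\lambda|<1$, then $\sigma'(s)=\sigma'(\lambda^ks)\to a$ as $k\to\infty$, and again $\sigma'$ is constant. Thus $\lambda=\pm1$. If $\lambda=-1$, then $\sigma'$ is even, so $\sigma$ is odd. ■

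## 5. TECHNICAL RESULTS

### 5.1. The Matrix $T$ as a Tangent Space

*Proposition 5.1.* Suppose that $(F,K,C)$ is canonical, that

$$f_x(x,0)=F+o(|x|)\qquad\text{as }x\to0, \tag{5}$$

and that the same holds with bars. If the systems (4) have a link $Z$, then $n=\bar n$, and there is an invertible $T$ such that $CT=\bar C$ and

$$\big[f_x(0,v)\,T,\ f_u(0,v)\big]=T\,\big[\bar f_x(0,v),\ \bar f_u(0,v)\big]\qquad\text{for all }v\in\mathbb R^m. \tag{6}$$

*Proof.* Let $\phi_t$ and $\bar\phi_t$ be the flows with zero input. For fixed $t\ge0$, the map $\phi_t$ is defined near the equilibrium $0$, and its Jacobian satisfies

$$d\phi_t(x)=e^{tF}+o(|x|). \tag{7}$$

Indeed, $M(s)=d\phi_s(x)$ is bounded for $0\le s\le t$ and small $x$, so $\phi_s(x)=O(|x|)$. By (5), the variational equation reads $\dot M=f_x(\phi_s(x),0)M=FM+o(|x|)$, uniformly in $s$, with $M(0)=I$. Variation of constants gives (7). The same holds with bars.

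*Step 1: The tangent space is a graph.* Consider curves $\gamma:[0,\varepsilon)\to Z$ that start at the origin and are differentiable at $0$. Let $V$ be the linear span of their initial velocities. It has three properties.

(a) $C\xi=\bar C\bar\xi$ for $(\xi,\bar\xi)\in V$, since this equation holds on $Z$.

(b) $V$ contains $(f(0,v),\bar f(0,v))$, the initial velocity under the constant input $v$. Differentiating at $v=0$, we see that it contains $(Kw,\bar Kw)$ for all $w$.

(c) The map $(\phi_t,\bar\phi_t)$ sends each of our curves, suitably shortened, to another one. So $V$ is invariant under $(e^{tF},e^{t\bar F})$ for $t\ge0$, and hence under $(F,\bar F)$.

The projection of $V$ to $\mathbb R^n$ is $F$-invariant and contains the range of $K$. By controllability it is all of $\mathbb R^n$. The subspace $\{\xi:(\xi,0)\in V\}$ is $F$-invariant and lies in the kernel of $C$. By observability it is zero. The same two statements hold for the other factor, so $V$ projects bijectively onto both. Therefore $n=\bar n$ and

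$$V=\{(T\xi,\xi):\xi\in\mathbb R^n\}$$

with $T$ invertible. Properties (a)–(c) now say that

$$CT=\bar C,\qquad f(0,v)=T\bar f(0,v),\qquad e^{tF}T=Te^{t\bar F}. \tag{8}$$

Differentiating the middle equation in $v$ gives the second block of (6).

*Step 2: Every input moves the pair along $Z$.* Fix $t\ge0$ and $v$. By Definition 3.1, we have $C\phi_t(x)=\bar C\bar\phi_t(\bar x)$ for all $z=(x,\bar x)\in Z$ near the origin. The trajectory from $z$ with constant input $v$ stays in $Z$, so we may take the right derivative of this equality along it:

$$C\,d\phi_t(x)\,f(x,v)=\bar C\,d\bar\phi_t(\bar x)\,\bar f(\bar x,v).$$

By (8), $\bar Ce^{t\bar F}=Ce^{tF}T$. Inserting (7), we obtain

$$Ce^{tF}\big(f(x,v)-T\bar f(\bar x,v)\big)=o(|z|)\qquad\text{as }z\to0\text{ in }Z.$$

The left side is a differentiable function of $z$ that vanishes at the origin. By this estimate, its differential there annihilates the initial velocity of each of our curves, and hence all of $V$. That is,

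$$Ce^{tF}\big(f_x(0,v)T-T\bar f_x(0,v)\big)=0.$$

Since $t\ge0$ was arbitrary, observability gives the first block of (6). ■

### 5.2. The Shape of $T$

With Section 7 in view, we allow the second net its own activation $\bar\sigma$, subject to the assumptions of Section 2 and with $\bar\sigma'(0)=a$. The matrices of gains are

$$S(v)=\operatorname{diag}\big(\sigma'(b_iv)\big),\qquad \bar S(v)=\operatorname{diag}\big(\bar\sigma'(\bar b_jv)\big).$$

**LEMMA 5.2.** *Suppose that $T$ is invertible, $B$ is separated, $[\bar A,\bar B]$ has rank $n$, and*

$$S(v)\,[AT,B]=T\bar S(v)\,[\bar A,\bar B]\qquad\text{for all }v. \tag{9}$$

*Then $AT=T\bar A$, $B=T\bar B$, and $T$ is monomial. Each nonzero entry $\tau$ of $T$ satisfies $\sigma'(\tau s)=\bar\sigma'(s)$ for all $s$. If $\bar\sigma=\sigma$, then $\tau\in\Lambda$.*

*Proof.* Setting $v=0$ gives $[AT,B]=T[\bar A,\bar B]$. Substitute this in (9) and cancel $[\bar A,\bar B]$ to get $S(v)T=T\bar S(v)$. Thus

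$$T_{ij}\ne0\quad\Longrightarrow\quad\sigma'(b_iv)=\bar\sigma'(\bar b_jv)\ \text{ for all }v. \tag{10}$$

Two nonzero entries $T_{ij},T_{kj}$ in one column would give $\sigma'(b_iv)=\sigma'(b_kv)$ for all $v$. By Lemma 4.2, this contradicts separation. Being invertible, $T$ is therefore monomial.

If $\tau=T_{ij}\neq0$, then $\tau\bar b_j=b_i\ne0$, so (10) says that $\sigma'(\tau s)=\bar\sigma'(s)$ for all $s$. The last assertion is Lemma 4.2 for the scalars $1$ and $\tau$. ■

### 5.3. Inputs Outside the Activation

**LEMMA 5.3.** *A link $Z$ between two nets of type (2) is also a link between the nets of type (1) with weights $(A,AB,C)$ and $(\bar A,\bar A\bar B,\bar C)$.*

*Proof.* Fix $v$ and put $g=(Bv,\bar Bv)$. Start the nets of type (2) at $z\in Z$ and apply the input $v/\delta$ for a time $\delta>0$. In the rescaled time $s=t/\delta$,

$$\frac{dx}{ds}=Bv+\delta\big(\alpha x+\vec\sigma(Ax)\big),\qquad 0\le s\le1,$$

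and likewise with bars. By continuous dependence on $\delta$, the solutions exist for small $\delta$, and the final pair tends to $z+g$ as $\delta\to0$. Since $Z$ is closed, $Z+g\subseteq Z$. Using $-v$ as well, we get $Z+g=Z$.

Now let $x(t)$ solve $\dot x=\alpha x+\vec\sigma(Ax+ABv)$. Then $x(t)+Bv$ solves (2) with the constant input $-\alpha v$, and likewise with bars. So a pair of type (1) solutions with input $v$ that starts in $Z$ becomes, after translation by $g$, a pair that starts and stays in $Z$. As $Z-g=Z$, the original pair stays in $Z$. ■

## 6. PROOF OF THE MAIN THEOREMS

Sufficiency is Proposition 4.1. For necessity, by Remark 3.2, it is enough to show that two regular nets with a link satisfy (3) for a monomial $T$ with nonzero entries in $\Lambda$.

*Type (1).* Here

$$f_x(0,v)=\alpha I+S(v)A,\qquad f_u(0,v)=S(v)B.$$

The triple $(F,K,C)=(\alpha I+aA,aB,C)$ is canonical, because $F$ and $A$ have the same invariant subspaces. Condition (5) follows from $\sigma'(s)=a+o(s)$. Proposition 5.1 therefore gives $n=\bar n$, $CT=\bar C$, and (6). After the terms $\alpha T$ cancel, (6) is exactly (9).

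The range of $[\bar A,\bar B]$ is $\bar A$-invariant and contains that of $\bar B$, so this matrix has rank $n$. Lemma 5.2 completes this case.

*Type (2).* Lemma 5.3 and the case just proved give a $T$ of the required form with

$$AT=T\bar A,\qquad CT=\bar C,\qquad AB=T\bar A\bar B=AT\bar B.$$

The range of $A$ is $A$-invariant and contains that of $AB$, so $A$ is invertible by controllability. Hence $B=T\bar B$. This proves Theorems 1 and 2. ■

*Remark 6.1.* It suffices that $\sigma$ be $C^1$ near $0$ and locally Lipschitz elsewhere (compare Remark 5.8 of [AS]). This admits the saturation $\max(-1,\min(1,s))$. Uniqueness and continuous dependence of solutions still hold, and (7) is unaffected. Beyond these, Proposition 5.1 only differentiates $f$ and $\bar f$ at points $(0,v)$. This is possible for $v$ near $0$ and, the rows of the input matrices being nonzero, for almost every $v$. Lemmas 4.2 and 5.2 then go through with identities holding almost everywhere, since $\sigma$ is the integral of $\sigma'$.

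## 7. LINEAR TERMS AND UNKNOWN ACTIVATIONS

The same argument gives Theorems 3 and 6 of [AS], which concern systems

$$\dot x=Dx+\vec\sigma(Ax+Bu)+Gu,\qquad y=Cx,\qquad x(0)=0. \tag{11}$$

Call such a system *regular* if $(D+aA,G+aB,C)$ is canonical, $[A,B]$ has rank $n$, and $B$ is separated.

**THEOREM 3.** *Let $\sigma$ and $\bar\sigma$ satisfy the assumptions of Section 2, with $\sigma'(0)=\bar\sigma'(0)$, and let both derivatives tend to zero at $\pm\infty$. Suppose that two regular systems (11) with these activations are i/o equivalent. Then $n=\bar n$, and some monomial $T$ satisfies (3), $DT=T\bar D$, and $G=T\bar G$. Moreover:*

1. *If $\bar\sigma=\sigma$, the nonzero entries of $T$ lie in $\Lambda$. Conversely, the existence of such a $T$ implies i/o equivalence.*
2. *If $\sigma^{(q)}(0)$ and $\bar\sigma^{(q)}(0)$ exist, are equal, and are nonzero for some $q>2$, the nonzero entries of $T$ are $\pm1$. In that case either $\bar\sigma(s)\equiv\sigma(s)$ or $\bar\sigma(s)\equiv-\sigma(-s)$.*

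*Proof.* Remark 3.2 and Proposition 5.1 apply as before. They give $n=\bar n$, $CT=\bar C$, and

$$[DT,G]+S(v)[AT,B]=T[\bar D,\bar G]+T\bar S(v)[\bar A,\bar B].$$

Let $v\to\infty$ along a ray that is not in the kernel of any row of $B$ or $\bar B$. Both gain matrices tend to zero, so $[DT,G]=T[\bar D,\bar G]$. What remains is (9), and Lemma 5.2 gives the main assertion and the first half of part 1. The converse is proved as in Proposition 4.1.

For part 2, let $\tau$ be a nonzero entry of $T$. Integrating $\sigma'(\tau s)=\bar\sigma'(s)$ gives $\sigma(\tau s)=\tau\bar\sigma(s)$. Comparing $q$th derivatives at zero gives $\tau^{q-1}=1$, so $\tau=\pm1$. These two values yield the two alternatives. ■

## 8. CONCLUSIONS

Uniqueness of weights follows from a first-order study of the set of state pairs that two nets reach together. Controllability and observability make its tangent space the graph of an invertible matrix. The condition $\sigma''(0)=0$, used only to obtain (7), makes that matrix intertwine the gains. Nonlinearity, used only in Lemma 4.2, makes it a signed permutation.

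Two questions are not addressed by this argument:

- What replaces (6) when $\sigma''(0)\ne0$, so that the curvature of the link contributes?
- How far can separation be relaxed when some neurons receive no direct input?
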